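# CONVERGENCE AND COMPLEXITY OF ANALYTIC ITERATIONS: THE ASYMPTOTIC ORDER TAKES EFFECT WITHIN N − 1 STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If a stationary iteration in $N$ variables is analytic at a fixed point and has finite asymptotic order $p$, then $n$ steps have order at least $p^{\,n-N+1}$, for every $n$. The delay $N-1$ is best possible. For $p>1$ this gives an explicit complexity bound on every complex ball about the fixed point which the iteration maps holomorphically into itself. Newton iteration attains the bound on suitable problems. We also show that $p$ is determined by the derivatives of order at most $p^N$, and we decide two conjectures of Traub and Woźniakowski.

## 1. INTRODUCTION

The order of an iteration describes a limit, whereas its complexity concerns finitely many steps. How many steps may be spent before the order takes effect? Without an answer, a high order guarantees nothing about the cost of a particular computation.

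Traub and Woźniakowski [77] separated convergence from complexity for Newton iteration. Let $A_2$ bound the normalized second derivative on a ball of radius $\Gamma$ about a simple zero. They proved convergence for $A_2\Gamma<1/3$. For $A_2\Gamma\le 1/4$ they showed that about $\lg(1+t)$ steps gain $t$ bits, where $\lg=\log_2$. Their lower bound assumes that the errors satisfy $e_{n+1}\ge a_2e_n^2$ with $a_2>0$.

For systems this assumption can fail, and one step need not reveal the order. Let $d_n$ be the largest exponent such that $e_n=O(e_0^{d_n})$ as $e_0\to0$. The asymptotic order is $p=\lim d_n^{1/n}$. In one variable $d_n=p^n$. In Example 2.1, Newton iteration has $d_n=2,5,12,29,\dots$ and $p=1+\sqrt2$. Other iterations gain little for several steps and then accelerate.

We prove that the dimension alone limits this delay. An analytic iteration in $N<\infty$ variables either reaches its fixed point in $N$ steps from all nearby points, or satisfies

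$$p^{\,n-N+1}\le d_n\le p^{\,n}\qquad\text{for all } n. \tag{1.1}$$

No nondegeneracy is assumed, and there is no constant depending on the problem.

The closest earlier work is in complex dynamics, where $p$ is called the asymptotic attraction rate. For $N=2$ and maps whose Jacobian does not vanish identically, Favre and Jonsson [07] proved that $p$ is a quadratic integer and that $d_n\ge\delta p^n$ for some $\delta>0$ depending on the map. Gignac and Ruggiero [14] obtained linear recurrences for $d_n$ in that setting, and Preprint [26] treats two-dimensional regular local rings. The problem of passing to higher dimensions was raised by Boucksom, Favre and Jonsson [08]. Inequality (1.1) gives the optimal constant $\delta=p^{1-N}$ in every dimension. Related questions about the global degrees of rational maps are studied by Xie [24] and Hu [26].

We take from Favre and Jonsson the idea of finding the order as an eigenvalue on a space of valuations. Dang and Favre [21] used the bound on the rational rank of a valuation to prove that certain global growth rates are algebraic. Our new step is to make the eigenvalue depend continuously on a perturbation of the iteration. Beyond an explicit threshold it takes only algebraic values, so it must be constant there.

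Section 2 proves (1.1). It also shows that a finite order $p$ is determined by the derivatives of order at most $p^N$, and that the order of a rational iteration with algebraic data can be computed exactly.

Section 3 derives the complexity bound on invariant complex balls, shows that Newton iteration attains it, and gives a lower bound as $e_0\to0$.

Section 4 treats the two conjectures of Traub and Woźniakowski on complexity near the boundary of the ball. Their Conjecture 3.2 is true: three quadratic equations give an example in the $\ell_1$ norm, although no example exists in a Hilbert space. Their Conjecture 3.1 is false, even for a continuous iteration on the real line.

## 2. CONVERGENCE OF ANALYTIC ITERATIONS

Let $\Phi$ be analytic near $\alpha\in\mathbb C^N$, with $\Phi(\alpha)=\alpha$, and put

$$x_{n+1}=\Phi(x_n),\qquad e_n=\|x_n-\alpha\|.$$

A real analytic iteration is identified with its complex extension. Our chief example is Newton iteration, $\Phi(x)=x-F'(x)^{-1}F(x)$, at a simple zero $\alpha$ of an analytic $F$.

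Set $f(z)=\Phi(\alpha+z)-\alpha$, and write $f^n$ for the $n$th iterate. Only Taylor series are used in this section, so $f$ may be any formal map with $f(0)=0$.

Let $R=\mathbb C[[z_1,\dots,z_N]]$, with maximal ideal $\mathfrak m$. For $g\in R$, let $\operatorname{ord}g$ be the lowest degree occurring in $g$, with $\operatorname{ord}0=\infty$. For a map, $\operatorname{ord}$ is the minimum over its components. Then

$$d_n=\operatorname{ord}f^n,\qquad d_{m+n}\ge d_md_n .$$

**Definition 2.1**

The *asymptotic order* of $\Phi$ at $\alpha$ is

$$p=\sup_{n\ge1}d_n^{1/n}=\lim_{n\to\infty}d_n^{1/n}\in[1,\infty].\qquad\blacksquare$$

This is an order which holds uniformly in the starting point. Individual sequences may converge faster. Any estimate $e_n\le (Ce_0)^{\kappa q^n}$ with $\kappa>0$, valid for all $n$ and all nearby $x_0$, implies $q\le p$.

**Example 2.1**

For $F(z)=(z_1+z_1z_2,\ z_2+z_1^2z_2)$ and $\alpha=0$, Newton iteration is

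$$\Phi(z)=\frac{\big(z_1z_2(1-z_1^2),\ 2z_1^2z_2\big)}{1+z_2+z_1^2-z_1^2z_2}.$$

Each step changes the orders $(a,b)$ of the two components to $(a+b,\,2a+b)$. Hence $d_n=2,5,12,29,\dots$ and $p=1+\sqrt2$, although $F''(0)\ne0$. ∎

For $P\ge1$ put $Q=\lceil (N+1)P^N\rceil$. Let $\Lambda(N,P)$ be the finite set of numbers in $[1,P]$ which are roots of a nonzero integer polynomial of degree at most $N$ with coefficients bounded in modulus by $Q^N$.

**Theorem 2.1**

Either $f^N=0$, or $p$ is finite and

$$p^{\,n-N+1}\le d_n\le p^{\,n},\qquad n=0,1,\dots \tag{2.1}$$

In the second case $p\in\Lambda(N,P)$ for every $P\ge p$.

The proof needs four lemmas. By a *valuation* we mean a function $u:R\to[0,\infty]$ such that

$$u(gh)=u(g)+u(h),\quad u(g+h)\ge\min\{u(g),u(h)\},\quad u(1)=0,\quad u(0)=\infty,$$

and $0<u(\mathfrak m)<\infty$. Here the value $u(\mathfrak a)$ of an ideal is the least value of its elements. It equals the minimum over any finite set of generators.

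Units have value zero, and

$$u(g)\ge u(\mathfrak m)\operatorname{ord}g. \tag{2.2}$$

If one term of a finite sum has smaller value than all the others, the sum has that value. Inequalities between valuations are meant pointwise.

Let $V$ be the set of valuations with $v(\mathfrak m)=1$. It is closed in $[0,\infty]^R$, hence compact under pointwise convergence. By (2.2), $\min\{v(g),M\}$ depends only on a Taylor polynomial of $g$. Thus the same space is obtained from valuations on polynomials.

We use the following published result.

> **Approximation by complexes.** Let $\mathfrak a_1,\dots,\mathfrak a_k$ be ideals, each containing a power of $\mathfrak m$. There are a subset $\Delta\subset V$, homeomorphic to a finite contractible simplicial complex, and a continuous map $r:V\to\Delta$, such that $(rv)(\mathfrak a_i)=v(\mathfrak a_i)$ for all $v\in V$ and all $i$.

Here $\Delta$ is the dual complex of a suitable log resolution of $\mathfrak m\mathfrak a_1\cdots\mathfrak a_k$, and $r$ is the monomial retraction. See Boucksom, Favre and Jonsson [08, Introduction and Section 1]. Contractibility holds because the homotopy type does not depend on the resolution (Stepanov [06], Thuillier [07]), and the blow-up of the origin gives a point. For $N=1$, $V$ itself is a point.

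**Lemma 2.1**

Every continuous map $S:V\to V$ has a fixed point.

**Proof**

For an ideal $\mathfrak a$ containing a power of $\mathfrak m$, consider the closed set

$$V_{\mathfrak a}=\{v\in V:\ (Sv)(\mathfrak a)=v(\mathfrak a)\}.$$

Given finitely many such ideals, choose $\Delta$ and $r$ as above. By the Lefschetz theorem, $r\circ S:\Delta\to\Delta$ has a fixed point. This point lies in each of the corresponding sets $V_{\mathfrak a}$.

By compactness, some $v$ lies in every $V_{\mathfrak a}$. The choice $\mathfrak a=(g)+\mathfrak m^M$ gives $\min\{Sv(g),M\}=\min\{v(g),M\}$ for all $g$ and $M$. Hence $Sv=v$. ∎

The next lemma is a quantitative form of the classical bound on the rational rank of a valuation.

**Lemma 2.2**

If $1\le\lambda\le P$ and some $v\in V$ takes all the values $1,\lambda,\dots,\lambda^N$, then $\lambda\in\Lambda(N,P)$.

**Proof**

Let $M$ be a positive integer. Elements of $R$ with distinct values below $M$ are linearly independent modulo $\mathfrak m^M$, because each nontrivial linear combination has value below $M$. Therefore $v$ takes at most $\dim R/\mathfrak m^M\le M^N$ values below $M$.

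Put $H=Q^N+1$. Every sum $\sum_{j=0}^N a_j\lambda^j$ with integers $0\le a_j<H$ is a value of $v$ and is less than $QH$. There are $H^{N+1}>(QH)^N$ choices of the $a_j$, so two sums coincide. Their difference gives the required polynomial. ∎

We now model an error of size $\|z\|^s$ in each step. For real $s\ge1$ and a valuation $u$, define

$$(T_su)(g)=\min_{\beta\in\mathbb N^N}\Big\{u\big((\partial^\beta g)\circ f\big)+s\,u(\mathfrak m)\,|\beta|\Big\}, \tag{2.3}$$

where $\beta=0$ is included. Thickening a point to a ball in this way is a standard construction in non-Archimedean geometry (Berkovich [90]).

**Lemma 2.3**

(i) $T_su$ is a valuation, and $u(\mathfrak m)\le (T_su)(\mathfrak m)\le s\,u(\mathfrak m)$. The map $T_s$ is continuous on $V$.

(ii) $T_s$ preserves inequalities and commutes with multiplication by positive numbers. For $s\le s'$,

$$T_su\le T_{s'}u\le (s'/s)\,T_su .$$

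(iii) $(T_su)(g)\le u(g\circ f)$, with equality whenever $(T_su)(g)<s\,u(\mathfrak m)$.

(iv) $(T_su)(g)\le s\,u(\mathfrak m)\operatorname{ord}g$.

(v) If $\operatorname{ord}(\tilde f-f)\ge s$, then $\tilde f$ and $f$ define the same operator $T_s$.

**Proof**

Extend $u$ to $R[[y_1,\dots,y_N]]$ by

$$\hat u\Big(\sum_\beta a_\beta y^\beta\Big)=\min_\beta\{u(a_\beta)+s\,u(\mathfrak m)|\beta|\}.$$

This function satisfies the inequality for sums, and $\hat u(GH)\ge\hat u(G)+\hat u(H)$.

If both values on the right are finite, each minimum is attained at finitely many indices. Let $\beta$ and $\gamma$ be the lexicographically largest such indices for $G$ and $H$. In the coefficient of $y^{\beta+\gamma}$ in $GH$, the product of these two coefficients is the only term of least value. Thus $\hat u(GH)=\hat u(G)+\hat u(H)$.

Taylor's formula gives $(T_su)(g)=\hat u\big(g(f(z)+y)\big)$. Moreover,

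$$(T_su)(z_i)=\min\{u(z_i\circ f),\ s\,u(\mathfrak m)\}.$$

These facts prove the first sentence of (i). For $v\in V$, the quantity $\min\{(T_sv)(g),M\}$ involves only the finitely many $\beta$ with $s|\beta|<M$. This proves continuity.

Parts (ii) and (iii) follow directly from (2.3). For (iv) with $g\neq0$, choose $\beta$ with $|\beta|=\operatorname{ord}g$ such that $\partial^\beta g$ is a unit.

For (v), use the expansion

$$(\partial^\beta g)\circ\tilde f=\sum_\gamma\frac{(\partial^{\beta+\gamma}g)\circ f}{\gamma!}\,(\tilde f-f)^\gamma .$$

Its tails lie in arbitrarily high powers of $\mathfrak m$. By (2.2),

$$u\big((\partial^\beta g)\circ\tilde f\big)+s\,u(\mathfrak m)|\beta|\ge (T_su)(g).$$

Take the minimum over $\beta$, and then exchange $f$ and $\tilde f$. ∎

**Lemma 2.4**

For each $s\ge1$ there is a unique number $\lambda=\lambda(s)\in[1,s]$ such that $T_sv=\lambda v$ for some $v\in V$. The function $\lambda(s)$ is continuous. For every $n\ge0$,

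$$d_n\ge\lambda^{n+1}/s. \tag{2.4}$$

If $\lambda^n<s$, then $v$ takes the values $1,\lambda,\dots,\lambda^n$, and $d_n\le\lambda^n$.

**Proof**

Existence follows by applying Lemma 2.1 to $v\mapsto T_sv/(T_sv)(\mathfrak m)$. By (2.2) and Lemma 2.3,

$$v(g\circ f)\ge\lambda v(g),\qquad \operatorname{ord}g\le v(g)\le\frac{s}{\lambda}\operatorname{ord}g. \tag{2.5}$$

Every component $g$ of $f^n$ therefore satisfies $\lambda^n\le v(g)\le(s/\lambda)\operatorname{ord}g$. This is (2.4).

Next we use a comparison familiar from nonlinear Perron–Frobenius theory. Let $s\le s'$ and $T_{s'}v'=\lambda'v'$ with $v'\in V$. By (2.5), $v\le sv'$ and $v'\le s'v$. Applying Lemma 2.3(ii) $n$ times and evaluating at $\mathfrak m$ gives

$$\lambda^n\le s\,(\lambda')^n,\qquad (\lambda')^n\le s'\,(s'\lambda/s)^n .$$

Letting $n\to\infty$, we obtain

$$\lambda\le\lambda'\le(s'/s)\lambda .$$

This proves both uniqueness and continuity.

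Finally suppose $\lambda^n<s$. Choose a coordinate $g_0$ with $v(g_0)=1$, and put $g_k=g_0\circ f^k$. If $k<n$ and $v(g_k)=\lambda^k$, then $(T_sv)(g_k)=\lambda^{k+1}<s$. Lemma 2.3(iii) gives $v(g_{k+1})=\lambda^{k+1}$. By induction $v(g_k)=\lambda^k$ for all $k\le n$. In particular $d_n\le\operatorname{ord}g_n\le\lambda^n$. ∎

**Proof of Theorem 2.1**

Consider

$$U=\{s\ge1:\ \lambda(s)^N<s\}.$$

Since $\lambda$ is continuous and $\lambda(1)=1$, this is an open subset of $(1,\infty)$.

If $U$ is empty, (2.4) gives $d_N\ge\lambda(s)\ge s^{1/N}$ for all $s$. Hence $f^N=0$.

Otherwise let $(a,b)$ be a component of $U$. By Lemmas 2.4 and 2.2, $\lambda(s)$ is algebraic for every $s\in(a,b)$. A continuous function on an interval with only countably many values is constant. Call this constant $\mu$.

Since $a\notin U$, continuity gives $a=\mu^N$. If $b$ were finite, we would have $\lambda(b)^N=a<b$, which would put $b$ in $U$. Hence

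$$\lambda(s)=\mu\qquad\text{for all } s\ge\mu^N .$$

Given $n$, apply Lemma 2.4 with $s>\max\{\mu^N,\mu^n\}$ to obtain $d_n\le\mu^n$. Apply (2.4) with $s=\mu^N$ to obtain $d_n\ge\mu^{n-N+1}$. These inequalities show that $\mu=p$, and they prove (2.1). Lemma 2.2 gives $p\in\Lambda(N,P)$. ∎

The proof has also shown that

$$U\ne\emptyset\quad\Longrightarrow\quad U=(p^N,\infty)\ \text{ and }\ \lambda(s)=p\ \text{ for } s\ge p^N. \tag{2.6}$$

This tells us how much of the Taylor series matters.

**Theorem 2.2**

Suppose $p$ is finite.

(i) If $f_1,f_2,\dots$ are maps with $\operatorname{ord}(f_i-f)\ge p^N$, then

$$\operatorname{ord}(f_n\circ\cdots\circ f_1)\ge p^{\,n-N+1}.$$

(ii) If $\operatorname{ord}(\tilde f-f)>p^N$, then $\tilde f$ has asymptotic order exactly $p$.

**Proof**

For (i), take $s=p^N$ and $v\in V$ with $T_sv=pv$. Parts (iii) and (v) of Lemma 2.3 give $v(g\circ f_i)\ge pv(g)$ for every $i$. Each component of the composition thus has value at least $p^n$. By (2.5), $v\le p^{N-1}\operatorname{ord}$, and (i) follows.

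For (ii), choose a real $s$ with $p^N<s\le\operatorname{ord}(\tilde f-f)$. The two maps have the same $T_s$, so both have $\lambda(s)=p$. Thus $s$ belongs to the set $U$ of $\tilde f$, and (2.6) applies to $\tilde f$. ∎

Changing $F$ by $O(\|x-\alpha\|^m)$, $m\ge2$, changes its Newton map by $O(\|x-\alpha\|^m)$. A finite order $p$ of Newton iteration is therefore determined by the derivatives $F^{(j)}(\alpha)$ with $j\le p^N$.

**Remark 2.1**

Both theorems are sharp in every dimension. For an integer $D\ge2$, let

$$f(z)=(z_2,\dots,z_N,z_1^D).$$

Then $d_n=D^{\lfloor n/N\rfloor}$ and $p^N=D$. The lower bound in (2.1) is attained for $n\equiv-1\pmod N$, and the upper bound for $n\equiv0\pmod N$.

Deleting the term of degree $p^N$ makes the order infinite. Adding $z_1^{D-1}$ to the last component lowers it. ∎

The definition of $p$ supplies only lower bounds from finitely many steps. Theorem 2.1 supplies upper bounds as well:

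$$d_n^{1/n}\le p\le d_n^{1/(n-N+1)},\qquad n\ge N. \tag{2.7}$$

**Corollary 2.1**

There is an algorithm which computes $p$ exactly when $\Phi$ is rational with algebraic coefficients and is regular at the algebraic fixed point $\alpha$. This includes Newton iteration at a simple zero of a polynomial system with rational coefficients.

**Proof**

Compute $f^N$. If it vanishes, $p=\infty$. Otherwise $p\le d_N$, so $p$ belongs to the explicit finite set $\Lambda(N,d_N)$. Compute $d_N,d_{N+1},\dots$ until the interval (2.7) contains just one member of this set. By (2.1), both endpoints tend to $p$, so the process stops. ∎

**Corollary 2.2**

For each $N$ and each real $q>1$ there is an $n$ such that, for all $f$ in $N$ variables,

$$p\ge q\quad\Longleftrightarrow\quad d_n\ge q^{\,n-N+1}.$$

Thus "order at least $q$" is equivalent to finitely many polynomial equations in the Taylor coefficients of $f$.

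**Proof**

Let $q_0$ be the largest member of $\Lambda(N,q)$ below $q$. Choose $n\ge N$ with $q_0^n<q^{n-N+1}$. If $p<q$, then $p\le q_0$ and $d_n\le q_0^n$. If $p\ge q$, apply Theorem 2.1.

The condition on $d_n$ says that finitely many coefficients of $f^n$ vanish. Each of these is a polynomial in the coefficients of $f$. ∎

## 3. COMPLEXITY OF ANALYTIC ITERATIONS

Fix $0<\varepsilon<1$ and put $t=\lg(1/\varepsilon)$. Let $c$ be the cost of one step. Following Traub and Woźniakowski [77], we set

$$\operatorname{comp}=\operatorname{comp}(x_0,\varepsilon)=ck,$$

where $k$ is the first index with $e_k\le\varepsilon e_0$.

Let $J=\{x\in\mathbb C^N:\|x-\alpha\|<\Gamma\}$, in any norm. We assume $1<p<\infty$ throughout this section. Newton iteration always has $p\ge2$, and $p=\infty$ means local termination within $N$ steps.

**Theorem 3.1**

If $\Phi$ is holomorphic on $J$ and $\Phi(J)\subset J$, then for all $x_0\in J\setminus\{\alpha\}$ and all $n$,

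$$\frac{e_n}{\Gamma}\le\Big(\frac{e_0}{\Gamma}\Big)^{p^{\,n-N+1}}, \tag{3.1}$$

and

$$\operatorname{comp}\le c\left(N-1+\left\lceil\log_p\Big(1+\frac{t}{\lg(\Gamma/e_0)}\Big)\right\rceil\right). \tag{3.2}$$

**Proof**

Normalize $\alpha=0$ and $\Gamma=1$. Let $h$ be a unit vector and $\ell$ a linear functional of norm one. The function $\zeta\mapsto\ell(\Phi^n(\zeta h))$ is bounded by one on the unit disk and vanishes to order at least $d_n$ at the origin. Schwarz's lemma gives $e_n\le e_0^{d_n}$, and (3.1) follows from Theorem 2.1.

Consequently $e_n\le\varepsilon e_0$ as soon as $p^{n-N+1}\ge1+t/\lg(1/e_0)$. This is (3.2). ∎

**Corollary 3.1**

Let $F$ be holomorphic on $J$ with a simple zero at $\alpha$, and suppose

$$A_2\Gamma\le\frac13,\qquad A_2=\sup_{x\ne y\in J}\frac{\|F'(\alpha)^{-1}(F'(x)-F'(y))\|}{2\|x-y\|}. \tag{3.3}$$

If Newton iteration for $F$ has finite asymptotic order $p$, then

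$$\operatorname{comp}\le c\big(N-1+\lceil\log_p(1+t)\rceil\big)\quad\text{for } e_0\le\Gamma/2,$$

$$\operatorname{comp}\le c\big(N+\log_p(1+t/\delta)\big)\quad\text{for } e_0\le(1-\delta)\Gamma,\ \ 0<\delta<1 .$$

**Proof**

By Theorem 2.1 of Traub and Woźniakowski [77], $F'$ is invertible on $J$ and

$$e_{n+1}\le\frac{A_2e_n^2}{1-2A_2e_n}. \tag{3.4}$$

Hence $\Phi(J)\subset J$. Apply (3.2), using $\lg\frac1{1-\delta}\ge\delta$. ∎

**Remark 3.1**

The bounds survive small errors in each step. Suppose $\Phi$ is holomorphic on $J$ and $\|\Phi(x)-\alpha\|\le(1-\eta)\Gamma$ there, with $0<\eta<1$. Let $x_0\in J$, and suppose the computed sequence satisfies

$$\|x_{n+1}-\Phi(x_n)\|\le\eta\,\Gamma\,(e_n/\Gamma)^m,\qquad m=\lceil p^N\rceil .$$

Then (3.1) and (3.2) still hold.

To see this, normalize as before and choose a functional $\ell_n$ of norm one with $\ell_n(x_n)=\|x_n\|$. There is a vector $b_n$ with $\|b_n\|\le\eta$ such that the map $\Phi+b_n\ell_n^m$ sends $x_n$ to $x_{n+1}$. Each of these maps sends $J$ into itself. Apply Theorem 2.2(i) and Schwarz's lemma to their composition. ∎

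Not even one step can be removed from (3.2), and this remains so for Newton iteration.

**Theorem 3.2**

Let $N\ge1$, let $p>2^{N-1}$ be an integer, and let $J$ be the unit ball of the maximum norm. There is a holomorphic $F$ on $J$, with a simple zero at $0$, whose Newton iteration maps $J$ into itself and has asymptotic order $p$.

For this problem, equality holds in (3.2) at $x_0=(r,\dots,r)$, $0<r<1$, whenever

$$2^{N-1}p^{\,j-1}<1+\frac{t}{\lg(1/r)}\le p^{\,j}\quad\text{for some integer } j\ge1. \tag{3.5}$$

**Proof**

Let $\Phi(z)=(z_2^2,\dots,z_N^2,z_N^p)$. Then $d_n=2^{N-1}p^{\,n-N+1}$ for $n\ge N-1$, and the given starting point has $e_n=r^{d_n}$. Under (3.5), exactly $N-1+j$ steps are needed. This agrees with (3.2).

It remains to show that $\Phi$ is a Newton map. We use the classical linearization of the flow

$$\dot z=\Phi(z)-z,\qquad z(0)=x\in J.$$

Put $\rho=\|x\|$. Since $\|\Phi(z)\|\le\|z\|^2$, comparison with the scalar equation $\dot w=w^2-w$ gives

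$$\|z(\tau)\|\le\frac{\rho e^{-\tau}}{1-\rho+\rho e^{-\tau}},\qquad\tau\ge0 .$$

The limit

$$F(x)=\lim_{\tau\to\infty}e^\tau z(\tau)=x+\int_0^\infty e^\tau\Phi(z(\tau))\,d\tau$$

therefore exists locally uniformly on $J$. It is holomorphic and satisfies

$$F(x)=x+O(\|x\|^2),\qquad F(z(\tau))=e^{-\tau}F(x).$$

Differentiating the last identity in $x$, for large $\tau$, shows that $F'(x)$ is invertible. Differentiating it in $\tau$ at zero gives $F'(x)(\Phi(x)-x)=-F(x)$. ∎

For fixed $r$, condition (3.5) holds for arbitrarily small $\varepsilon$. For fixed $\varepsilon$, it holds for $r$ arbitrarily near one. Thus the dependence on the accuracy and the logarithmic growth at the boundary are both attained.

Our last result in this section bounds the complexity on both sides. It concerns the limit in which the initial error and $\varepsilon$ tend to zero together.

**Theorem 3.3**

For almost every $h\in\mathbb C^N$, and for almost every $h\in\mathbb R^N$, the following holds. If $\sigma>0$ is fixed, $x_0=\alpha+rh$ and $\varepsilon=r^\sigma$, then for all sufficiently small $r>0$,

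$$c\log_p(1+\sigma)\le\operatorname{comp}\le c\big(N+\log_p(1+\sigma)\big).$$

**Proof**

Exclude those $h$ at which the lowest homogeneous part of some $f^n$ vanishes. They form a countable union of proper algebraic sets, which is null in both spaces.

For any other $h$ and each fixed $n$, we have $e_n\sim C_nr^{d_n}$ with $C_n>0$. The stopping test therefore fails for small $r$ if $d_n<1+\sigma$, and it succeeds if $d_n>1+\sigma$. By (2.1), it fails for all $n<\log_p(1+\sigma)$ and succeeds for $n=N+\lfloor\log_p(1+\sigma)\rfloor$. ∎

## 4. COMPLEXITY AT THE BOUNDARY OF THE BALL OF CONVERGENCE

Traub and Woźniakowski [77] gave a problem for which the complexity of Newton iteration is unbounded as $A_2\Gamma\to1/3$. That problem is not twice differentiable at its zero. Their Conjecture 3.2 asserts that a twice differentiable example exists.

In this section the spaces are real or complex Banach spaces, and $A_2=A_2(\Gamma)$ is defined as in (3.3) on the closed ball. The accuracy $\varepsilon\in(0,1)$ is fixed.

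**Theorem 4.1**

Give $\mathbb R^3$ or $\mathbb C^3$ the $\ell_1$ norm. With indices modulo three, let

$$F_{j+1}(z)=z_{j+1}+z_j^2-2z_jz_{j+1}.$$

Then $\alpha=0$ is a simple zero and $A_2\equiv1$. Newton iteration from $x_0=(\tfrac13-\delta,0,0)$ converges, and

$$\operatorname{comp}=c\Big(\tfrac12\lg\tfrac1\delta+O(1)\Big),\qquad\delta\to0^+ .$$

Hence Conjecture 3.2 is true.

**Proof**

Let $b_1,b_2,b_3$ be the standard basis. We have $F(z)=z+B(z,z)$, where the symmetric bilinear map $B$ is given by

$$B(b_j,b_j)=b_{j+1},\qquad B(b_j,b_{j+1})=-b_{j+1}.$$

All its values on pairs of basis vectors have norm one. Thus $A_2=\|B\|=1$.

The Newton map is $\Phi(z)=F'(z)^{-1}B(z,z)$. Since $F'(rb_j)b_{j+1}=(1-2r)b_{j+1}$,

$$\Phi(rb_j)=\frac{r^2}{1-2r}\,b_{j+1},\qquad0<r<\tfrac12 .$$

The numbers $w_n=1/e_n-1$ therefore satisfy $w_{n+1}=w_n^2-2$. Writing $w_0=2\cosh\theta$ with $\theta>0$, we obtain

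$$e_n=\frac1{1+2\cosh(2^n\theta)},\qquad\theta\sim3\sqrt\delta .$$

The stopping test holds when $2^n\theta$ reaches a threshold which tends to a positive constant as $\delta\to0$. This gives the stated count. ∎

The choice of norm matters. A space is *uniformly non-square* (James [64]) if there is an $\eta>0$ such that

$$\min\{\|u+u'\|,\|u-u'\|\}\le2-\eta$$

for all unit vectors $u,u'$. Examples are the one-dimensional spaces, all Hilbert spaces, and $L^q$ for $1<q<\infty$.

**Theorem 4.2**

Let $F$ be defined in a uniformly non-square space and be twice Fréchet differentiable at its simple zero $\alpha$. For this $F$ and fixed $\varepsilon$, the complexity of Newton iteration is bounded over all $\Gamma$ and $x_0$ with $A_2(\Gamma)\Gamma<1/3$ and $e_0\le\Gamma$.

**Proof**

Let $A$ be the supremum of $A_2(\Gamma)$ over these radii. Since $A_2$ is nondecreasing, $A\Gamma\le1/3$ for each of them. If $A=0$, one step suffices. Otherwise normalize $\alpha=0$, $F'(0)=I$ and $A=1$.

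Suppose the complexity tends to infinity along a sequence of starting points. By (3.4) the errors are nonincreasing, and any bound $e_2\le\rho<1/3$ would bound the complexity. Hence $e_0,e_1,e_2\to1/3$ along the sequence.

Put $u_i=x_i/e_i$, $E=F'-I$ and $B=F''(0)/2$, so that $\|B\|\le1$. Let $i\in\{0,1\}$. Let $\phi$, depending on the starting point, be a real-linear functional of norm at most one with $\phi(u_{i+1})\to1$. We claim that

$$\phi B(u_i,u_i)\to1,\qquad\phi B(u_i,u_{i+1})\to-1. \tag{4.1}$$

Define

$$a(\tau)=\phi\big(E(\tau u_i)u_i\big),\qquad b(\tau)=-\phi\big(E(\tau u_i)u_{i+1}\big).$$

Both functions vanish at zero and have Lipschitz constant at most two on $[0,e_i]$. Applying $\phi$ to $F'(x_i)x_{i+1}=F'(x_i)x_i-F(x_i)$ gives

$$e_{i+1}\phi(u_{i+1})=\int_0^{e_i}\big(\tau a'(\tau)+e_{i+1}b'(\tau)\big)\,d\tau .$$

It follows that

$$\int_0^{e_i}\big(\tau(2-a')+e_{i+1}(2-b')\big)\,d\tau=e_i^2+2e_ie_{i+1}-e_{i+1}\phi(u_{i+1})\to0 .$$

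Both terms of the integrand are nonnegative. For every fixed small $h>0$, therefore, $a(2h)-a(h)\to2h$ and $b(h)\to2h$. Also $E(\tau u)=2\tau B(u,\cdot)+o(\tau)$, uniformly over unit vectors $u$. Passing first along the sequence and then letting $h\to0$ proves (4.1).

Choose $\phi$ with $\phi(u_{i+1})=1$. Then (4.1) gives $\phi B(u_i,u_i-u_{i+1})\to2$. Hence

$$\|u_0-u_1\|\to2,\qquad\|u_1-u_2\|\to2 .$$

Now choose $\psi$ of norm one with $\psi(u_2-u_1)=\|u_2-u_1\|$. Then $\psi(u_2)\to1$ and $-\psi(u_1)\to1$. Apply (4.1) to $\psi$ with $i=1$, and to $-\psi$ with $i=0$. We obtain

$$\psi B(u_0+u_1,u_1)\to2 .$$

Thus $\|u_0+u_1\|\to2$ as well, contrary to the assumption on the space. ∎

We turn to Conjecture 3.1 of the same paper. It asserts that every superlinear iteration has a problem with a simple zero $\alpha$, and a bounded open ball $J$ about $\alpha$, with two properties:

(i) from every point of $J$ the iteration converges to $\alpha$, and nonzero errors strictly decrease;

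(ii) for each fixed $\varepsilon$, the complexity is unbounded as $x_0$ approaches the boundary of $J$.

Our counterexample is an iteration for real scalar equations. It is built for this purpose and is not proposed for computation. Put

$$u=F/F',\qquad L=FF''/(F')^2,\qquad y=x-4u(x),$$

and define

$$\Phi(x,F)=\begin{cases}x-u(x),&u(x)\ge0,\\[2pt] x-u(x)\big(1+48L(x)^2+48L(y)^2\big),&u(x)<0.\end{cases} \tag{4.2}$$

For $F\in C^2$ this map is continuous wherever it is defined. Near a simple zero it differs from the Newton map by $O(|x-\alpha|^3)$, so it converges at least quadratically.

**Theorem 4.3**

Let $F$ be twice differentiable with a simple zero $\alpha$. If (4.2) is defined on an open interval $J$ centered at $\alpha$ and has property (i), then

$$\operatorname{comp}\le c\,(t+2)\qquad\text{for all } x_0\in J.$$

Hence Conjecture 3.1 is false.

**Proof**

Take $\alpha=0$ and $J=(-\Gamma,\Gamma)$. Since $F'$ does not vanish on $J$, $u(x)$ has the sign of $x$. Also $u'=1-L$, and $u(x)/x\to1$ as $x\to0$.

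For $x<0$, property (i) gives

$$|u(x)|\big(1+48L(x)^2+48L(y)^2\big)<2|x| .$$

Consequently

$$|u(x)|\ge|x|/2\quad\Longrightarrow\quad|L(x)|<\tfrac14\ \text{ and }\ |L(y)|<\tfrac14 . \tag{4.3}$$

The hypothesis of (4.3) holds near zero. If there were a first point to the left of zero with $|u(x)|=|x|/2$, the mean value theorem and (4.3) would give $|u(x)|\ge3|x|/4$ there. This is impossible, so the conclusions of (4.3) hold for all negative $x\in J$.

For these $x$ we thus have $|u(x)|\ge3|x|/4$ and $y\ge2|x|$. Since $y$ depends continuously on $x$ and tends to zero with $x$, its range contains $(0,\Gamma)$. Hence $|L|<1/4$ throughout $J$, and

$$|x-u(x)|\le|x|/4,\qquad x\in J .$$

A step from a positive point therefore divides the error by at least four. From a negative point, $\Phi(x,F)\ge x-u(x)\ge-|x|/4$. Such a step either divides the error by at least four or lands at a positive point.

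Together with (i), this gives $e_{n+2}\le e_n/4$ for every $n$. Thus $2\lceil t/2\rceil\le t+2$ steps suffice. ∎

**Remark 4.1**

The asymmetry of (4.2) is what defeats the conjecture. Suppose a scalar iteration map is continuous and odd about $\alpha$ on a symmetric interval. Suppose also that it decreases the error near $\alpha$, but not throughout the interval. At the first radius $\Gamma$ where the decrease fails, the set $\{\alpha-\Gamma,\alpha+\Gamma\}$ is mapped into itself. Continuity then gives both (i) and (ii). ∎

## REFERENCES

Berkovich [90] — Berkovich, V. G., *Spectral Theory and Analytic Geometry over Non-Archimedean Fields*, American Mathematical Society, Providence, 1990.

Boucksom, Favre and Jonsson [08] — Boucksom, S., Favre, C. and Jonsson, M., "Valuations and Plurisubharmonic Singularities," Publ. RIMS, 44 (2008), 449–494.

Dang and Favre [21] — Dang, N.-B. and Favre, C., "Spectral Interpretations of Dynamical Degrees and Applications," Ann. of Math., 194 (2021), 299–359.

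Favre and Jonsson [07] — Favre, C. and Jonsson, M., "Eigenvaluations," Ann. Sci. École Norm. Sup., 40 (2007), 309–349.

Gignac and Ruggiero [14] — Gignac, W. and Ruggiero, M., "Growth of Attraction Rates for Iterates of a Superattracting Germ in Dimension Two," Indiana Univ. Math. J., 63 (2014), 1195–1234.

Hu [26] — Hu, F., "Degree Growth of Rational and Meromorphic Self-Maps," arXiv:2610.18094, 2026.

James [64] — James, R. C., "Uniformly Non-Square Banach Spaces," Ann. of Math., 80 (1964), 542–550.

Preprint [26] — "Attraction Rates of Local Endomorphisms of Two-Dimensional Regular Local Rings," arXiv:2612.16557, 2026.

Stepanov [06] — Stepanov, D. A., "A Note on the Dual Complex Associated to a Resolution of Singularities," Russian Math. Surveys, 61 (2006), 181–183.

Thuillier [07] — Thuillier, A., "Géométrie toroïdale et géométrie analytique non archimédienne. Application au type d'homotopie de certains schémas formels," Manuscripta Math., 123 (2007), 381–451.

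Traub and Woźniakowski [77] — Traub, J. F. and Woźniakowski, H., "Convergence and Complexity of Newton Iteration for Operator Equations," Dept. of Computer Science Report, Carnegie-Mellon University, March 1977; also J. ACM, 26 (1979), 250–258. Our numbering of their results follows the report.

Xie [24] — Xie, J., "Algebraic Dynamics and Recursive Inequalities," arXiv:2402.12678, 2024.
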